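\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title{The Price of Model-Free Noising in Flow Matching for Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching with \emph{randomized controls} steers a system to a point by exciting the time-reversed dynamics with random open-loop inputs and regressing the input on the state. The law of the inputs can be chosen without knowing the system. We determine how much control energy this costs for systems
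\[
\dot x=f_0(x)+Bu,\qquad f_0(0)=0,
\]
that are steered to the origin over a long horizon $T$. We compare the expected energy of the exact flow-matching feedback with the expected minimum energy, both for initial states drawn from the noised distribution. The noising law may be any nonzero law of finite energy, but it is fixed before the system is.

(i) For \emph{controllable linear systems} with $\|A\|\le1$ and dimension at most $d$, where $d\ge2$ is fixed, the best possible worst-case ratio is of order exactly $T^{1/3}$. Gaussian controls of variance $(1+T-t)^{-2/3}$ attain this order. Standard Brownian controls have a worst-case ratio of order at least $T^2$.

(ii) For \emph{fully actuated planar systems} with a smooth $1$-Lipschitz drift, the best possible worst-case ratio is $e^{\Theta(T)}$.

The lower bounds need no Gaussian, Markov or smoothness assumption on the noise.
\end{abstract}

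\section{Introduction}

Diffusion models and flow matching \cite{song,lipman,liu} generate samples by learning to undo a process that is easy to simulate. The same idea has recently been used to synthesize controllers \cite{egp,mei-tr,mei-fm,source,notes}. One starts at the target, spreads the state by noise, and learns a feedback that retraces the resulting distributions in reverse.

We study this procedure for control-affine systems with constant control vector fields,
\begin{equation}\label{eq:sys}
\dot x=f_0(x)+Bu,\qquad x\in\R^n,\quad u\in\R^m,\quad t\in I=[0,T],
\end{equation}
where the target is the equilibrium $x=0$. Elamvazhuthi \cite{source} proposed two ways to noise such a system. The first samples extremals of the Pontryagin maximum principle (PMP). It needs the equations of the system, and for linear systems with convex costs it recovers the optimal controller. The second samples open-loop controls from a fixed law, such as Wiener measure. It needs only a simulator, but no bound on its cost relative to the optimum is given. That paper asks which laws on the space of controls are good choices. We make this question quantitative.

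\begin{problem}[Price of model-free noising]\label{prb}
Given a class of systems \eqref{eq:sys}, find the smallest $\rho$ for which a single law of random controls yields, for every system in the class, a flow-matching feedback whose expected energy is at most $\rho$ times the minimum.
\end{problem}

If $\rho$ stayed bounded as $T$ grows, the optimality result of \cite{source} would carry over to the model-free method up to a constant. We show that it does not, and we find the rate of growth.

The closest earlier works are \cite{source} and the subsequent notes \cite{notes}. For randomized controls they identify the support of the noised distribution, and \cite{source} gives conditions for it to have a density. Time reversal with white noise is treated in \cite{egp,mei-tr}, and flow matching along model-based bridges of linear systems in \cite{mei-fm}. In generative modeling, the flow of a Fokker--Planck equation is known not to give optimal transport in general \cite{ls}, and noise schedules have been optimized for sampling error \cite{kong}. We are not aware of an earlier lower bound on the energy ratio that covers every noising law, or of a law with a matching guarantee.

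Worst-case cost ratios are an established way to price missing model information \cite{ld,farokhi}, and we borrow the criterion from that literature. There are also statistical and regret lower bounds for controlling unknown linear systems \cite{tu,chen}. Our bounds are of a different kind, since they persist with unlimited data and exact regression. They concern the flow-matching feedback, and do not rule out other uses of the data, such as identifying the system.

\section*{Contributions}

All energies below are averaged over the noised distribution, and all noising laws are nonzero and have finite energy.

\begin{enumerate}
\item \textbf{A lower bound for linear systems.} Suppose a noising law has ratio at most $\rho_0$ on the harmonic oscillators with frequencies in $[1/2,1]$, and at most $\rho_1$ on $\dot x=x+u$. Then $\rho_0\rho_1^2\ge cT$ for $T\ge4$ (Theorem~\ref{thm:lower}).

\item \textbf{A noising law of optimal order.} An explicit Gaussian law has ratio at most $C_dT^{1/3}$ on all controllable linear systems with $\|A\|\le1$ and dimension at most $d$ (Theorem~\ref{thm:upper}). For $d\ge2$ this solves Problem~\ref{prb} on that class, up to a factor depending only on $d$.

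\item \textbf{An exponential lower bound for nonlinear systems.} For large $T$, every noising law has ratio at least $e^{cT}$ on some planar system $\dot x=f_0(x)+u$ with smooth $1$-Lipschitz drift. A ratio of $4e^{2T}$ is attainable on this class (Theorem~\ref{thm:exp}).
\end{enumerate}

\section{Randomized Controls: From Feasibility to Cost}

We first recall the construction of \cite{source}, with the sign convention of \cite{notes}. Let $g=-f_0$ be the time-reversed drift. A random control $U$ with law $\gamma$ generates the \emph{noising process}
\begin{equation}\label{eq:noise}
\dot X_t=g(X_t)+BU_t,\qquad X_0=0 .
\end{equation}
We write $\mu_t$ for the law of $X_t$. The method is summarized in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Flow Matching with Randomized Controls \cite{source}}\label{alg}
\begin{algorithmic}[1]
\State Sample $U\sim\gamma$ and simulate \eqref{eq:noise}.
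\State Regress $U_t$ on $X_t$. The exact solution is $u(t,x)=\E[U_t\mid X_t=x]$.
\State Apply the feedback $-u(T-t,x)$ to the system \eqref{eq:sys}.
\end{algorithmic}
\end{algorithm}

By the superposition principle, there is a probability measure on closed-loop trajectories whose marginal at time $t$ is $\mu_{T-t}$ \cite{source}. These trajectories start from $\mu_T$ and end at the origin. The measure need not be unique, but every such measure has expected energy
\[
J=\int_0^T\E|u(t,X_t)|^2\,dt .
\]
Let $V(x)$ be the infimum of $\int_0^T|u|^2dt$ over controls that steer \eqref{eq:sys} from $x$ to $0$. Equivalently, it is the infimum over controls that steer \eqref{eq:noise} from $0$ to $x$. The least expected energy for the same initial states is
\[
J^*=\E V(X_T)\le J .
\]
If $U$ is almost surely a minimum-energy control for its own endpoint, then Jensen's inequality gives $J=J^*$. This is what PMP-based noising achieves for linear systems. The ratio $J/J^*$ therefore measures the loss from not adapting $\gamma$ to the system.

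\section{Notation and Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\|\xi\|=(\E|\xi|^2)^{1/2}$ for a random vector $\xi$. For matrices, $\|\cdot\|$ is the operator norm. We abbreviate $u_t=u(t,X_t)$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. Throughout, $T\ge4$.

\begin{definition}[Admissible Laws and Energy Ratio]
A Borel probability measure $\gamma$ on $L^2(I;\R^m)$ is \emph{admissible} if $\gamma\neq\delta_0$ and $\E\int_0^T|U_t|^2dt<\infty$. For a system $\Sigma$, let $\rho(\gamma,\Sigma)$ be the least $\rho\ge1$ such that $J\le\rho J^*$, or $\infty$ if there is none. For a class $\mathcal C$ of systems with $m$ inputs, set
\[
\rho_T(\mathcal C)=\inf_{\gamma\ \mathrm{admissible}}\ \sup_{\Sigma\in\mathcal C}\rho(\gamma,\Sigma).
\]
\end{definition}

Finite energy is also the assumption made on randomized controls in \cite{source}. The law may depend on $T$ and on the class. We consider two classes.

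\begin{definition}[Classes of Systems]
The class $\mathcal L_{d,m}$ consists of the controllable systems $\dot x=Ax+Bu$ with $m$ inputs, dimension $n\le d$ and $\|A\|\le1$. The class $\mathcal N$ consists of the systems $\dot x=f_0(x)+u$ on $\R^2$ with $f_0\in C^\infty$, $f_0(0)=0$ and $\|Df_0\|\le1$ everywhere.
\end{definition}

Two consequences of conditioning on $X_t$ will be used repeatedly. For almost every $t$, every input $k$ and every real-linear map $\ell:\R^n\to\mathbb C$,
\begin{equation}\label{eq:cs}
|\E[U^k_t\,\ell(X_t)]|=|\E[u^k_t\,\ell(X_t)]|\le\|u_t\|\,\|\ell(X_t)\| .
\end{equation}
Moreover, for Lipschitz $g$ the function $\|X_t\|^2$ is absolutely continuous, and
\begin{equation}\label{eq:moment}
\frac{d}{dt}\|X_t\|^2=2\,\E\langle X_t,\,g(X_t)+Bu_t\rangle .
\end{equation}

\section{Analysis of Linear Systems}

Two kinds of systems place opposite demands on the noise. For an unstable system, the noising process forgets its past. The feedback pays for all of the noise, while $J^*$ reflects only the noise injected shortly before time $T$. A good law must therefore put a substantial share of its noise near $T$. An undamped oscillator forgets nothing, and its optimal control is spread over the whole horizon. For it, undoing a late burst of noise at the speed at which it was injected is wasteful.

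\subsection{A Trade-off for Every Noising Law}

The difficulty is that a general law might hide its late burst from the oscillators. It could use frequencies outside their range, or correlate the burst with earlier noise. We exclude this by analytic continuation in the eigenvalue of the system.

In this subsection, $U$ denotes a real-valued process of finite energy. For $z\in\mathbb C$ define
\[
X^z_t=\int_0^te^{z(t-r)}U_r\,dr,\qquad
\Psi(z)=\int_0^Tq(t)\,\E[U_tX^z_t]\,dt,\qquad
q(t)=\Big(1+\frac{T-t}{2}\Big)^{-2}.
\]
The function $\Psi$ is entire. We write $Y$ for the process $X^z$ with $z=-1$. Since $U=\dot Y+Y$, integration by parts gives
\begin{equation}\label{eq:res}
X^z_t=Y_t+(1+z)D_t,\qquad D_t=\int_0^te^{z(t-r)}Y_r\,dr .
\end{equation}

\begin{proposition}[Oscillators Detect Late Noise]\label{prop:detect}
There is an absolute constant $C$ such that
\[
\|Y_T\|^2\le C\int_{1/2}^1|\Psi(\ii\omega)|\,d\omega .
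\]
\end{proposition}

\begin{proof}
We prove the bound for the larger quantity $N=\|Y_T\|^2+\int_0^Tq\|Y_t\|^2dt$, which we may assume to be positive. From $U=\dot Y+Y$,
\[
2\Psi(-1)=\|Y_T\|^2+\int_0^T(2q-q')\|Y_t\|^2\,dt .
\]
Since $0\le q'\le q$, it follows that
\begin{equation}\label{eq:psi1}
N/2\le\Psi(-1)\le N .
\end{equation}

Next let $|z|\le3$ and $\lambda=-\operatorname{Re}z>0$. Since $\dot D=zD+Y$, we have $UD=\frac{d}{dt}(YD)+(1-z)YD-Y^2$. By \eqref{eq:res},
\[
\Psi(z)=\Psi(-1)+(1+z)\Big(\E[Y_TD_T]+\int_0^T\big((1-z)q-q'\big)\E[Y_tD_t]\,dt-\int_0^Tq\|Y_t\|^2dt\Big).
\]
For $r\le t$ we have $\sqrt{q(t)}\le(1+\frac{t-r}{2})\sqrt{q(r)}$. Therefore
\[
\sqrt{q(t)}\,\|D_t\|\le\int_0^tk(t-r)\sqrt{q(r)}\,\|Y_r\|\,dr,\qquad k(\tau)=(1+\tau/2)e^{-\lambda\tau}.
\]
The $L^1$ and $L^2$ norms of $k$ on $(0,\infty)$ are at most $C\lambda^{-2}$. The Cauchy--Schwarz and Young inequalities give $\|D_T\|^2+\int_0^Tq\|D_t\|^2dt\le C\lambda^{-4}N$. Hence
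\begin{equation}\label{eq:psi2}
|\Psi(z)|\le CN|\operatorname{Re}z|^{-2}.
\end{equation}

Consider the triangle with vertices $\ii/2$, $\ii$ and $-2-3\ii/4$. It contains $-1$ in its interior. Set
\[
F(z)=(z-\ii/2)^2(z-\ii)^2\,\Psi(z).
\]
On the two slanted sides the polynomial factor has modulus at most $C|\operatorname{Re}z|^2$. Thus $|F|\le CN$ there, by \eqref{eq:psi2}. By \eqref{eq:psi1}, $|F(-1)|\ge N/2$.

Let $\nu$ be the harmonic measure of the triangle at $-1$, and let $\vartheta\in(0,1)$ be the mass it gives to the vertical side. This is an absolute constant. On the vertical side, $\nu$ is dominated by the harmonic measure of the left half-plane, whose density is at most $1$. We now argue as in the two-constants theorem \cite{ransford}. Subharmonicity of $\log|F|$ and Jensen's inequality yield
\[
\frac N2\le\exp\int\log|F|\,d\nu\le(CN)^{1-\vartheta}\Big(\frac1\vartheta\int_{1/2}^1|F(\ii\omega)|\,d\omega\Big)^{\vartheta}.
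\]
Since $|F|\le|\Psi|$ on the vertical side, the claim follows on dividing by $N^{1-\vartheta}$.
\end{proof}

For an admissible law, some input is not almost surely zero. After relabeling, it is the first. We test the law on systems that use only this real input:
\[
\Sigma_+:\ \dot x=x+u_1,\quad x\in\R,\qquad\qquad
\Sigma_\omega:\ \dot x=-\ii\omega x+u_1,\quad x\in\mathbb C\simeq\R^2 .
\]
For $\omega\in[1/2,1]$, all of them belong to $\mathcal L_{2,m}$.

\begin{theorem}[Trade-off between Unstable and Oscillatory Systems]\label{thm:lower}
Let $\gamma$ be admissible and let $\rho_0,\rho_1<\infty$. Suppose $\rho(\gamma,\Sigma_\omega)\le\rho_0$ for all $\omega\in[1/2,1]$, and $\rho(\gamma,\Sigma_+)\le\rho_1$. Then
\[
\rho_0\,\rho_1^2\ge cT .
\]
\end{theorem}

\begin{proof}
Since $\rho_1\ge1$, we may assume $\rho_0\le T$. Write $U$ for the first input, and set
\[
Q=\|Y_T\|^2+\int_0^T\|Y_t\|^2dt>0 .
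\]

The noising process of $\Sigma_+$ is $Y$. By \eqref{eq:moment}, $\frac d{dt}\|Y_t\|^2\le-\|Y_t\|^2+\|u_t\|^2$, so $Q\le J$. For this system $V(x)=2x^2/(1-e^{-2T})\le3x^2$. Hence
\begin{equation}\label{eq:unstable}
Q\le3\rho_1\|Y_T\|^2 .
\end{equation}

The noising process of $\Sigma_\omega$ is $X^{\ii\omega}$. Put $\sigma_\omega(t)=\|X^{\ii\omega}_t\|$. The controllability Gramian has eigenvalues $T/2\pm|\sin\omega T|/(2\omega)\ge T/4$, so
\begin{equation}\label{eq:oscV}
V(x)\le4|x|^2/T .
\end{equation}
The energy $J_\omega$ of the feedback for $\Sigma_\omega$ thus satisfies
\[
J_\omega\le\frac{4\rho_0}{T}\sigma_\omega(T)^2\le4\sigma_\omega(T)^2 .
\]
By \eqref{eq:moment}, $|\frac d{dt}\sigma_\omega^2|\le2\|u_t\|\sigma_\omega$. Consequently
\[
\sigma_\omega(t)\le\sigma_\omega(T)+\sqrt{(T-t)J_\omega}\le\big(1+2\sqrt{T-t}\big)\sigma_\omega(T).
\]
The integral $\int_0^Tq^2(1+2\sqrt{T-t})^2dt$ is bounded independently of $T$. So \eqref{eq:cs} gives
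\begin{equation}\label{eq:oscPsi}
|\Psi(\ii\omega)|\le\int_0^Tq\,\|u_t\|\,\sigma_\omega\,dt\le C\sqrt{J_\omega}\,\sigma_\omega(T)\le C\sqrt{\rho_0/T}\;\sigma_\omega(T)^2 .
\end{equation}
By \eqref{eq:res} and Plancherel's theorem,
\[
\int_{1/2}^1\sigma_\omega(T)^2d\omega\le\|Y_T\|^2+4\,\E\int_\R\Big|\int_0^Te^{-\ii\omega r}Y_r\,dr\Big|^2d\omega\le8\pi Q .
\]
Combining this with \eqref{eq:unstable}, Proposition~\ref{prop:detect} and \eqref{eq:oscPsi}, we obtain $Q\le C\rho_1\sqrt{\rho_0/T}\,Q$. Since $0<Q<\infty$, the theorem follows.
\end{proof}

\subsection{Noising Laws that Attain the Trade-off}

Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors in $\R^m$. For $\beta\in(1/2,1)$ and $\delta\in(0,1]$, let $\gamma_{\beta,\delta}$ be the law of
\begin{equation}\label{eq:law}
U_t=\sqrt{w(t)}\;\xi_{\lfloor t/\delta\rfloor},\qquad w(t)=(1+T-t)^{-\beta}.
\end{equation}
These controls are piecewise smooth and have finite energy. Their performance depends on one time scale of the system. Let $\lambda_+$ be the largest real part of an eigenvalue of $A$. Set $H=1/\lambda_+$ if $\lambda_+>1/T$, and $H=T$ otherwise. Then $1\le H\le T$.

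\begin{theorem}[Power-Law Noising]\label{thm:upper}
For every $d$ there is $\delta=\delta(d)$ with the following property. For all $\beta\in(1/2,1)$, $m\ge1$, $T\ge4$ and $\Sigma\in\mathcal L_{d,m}$, the measure $\mu_T$ generated by $\gamma_{\beta,\delta}$ is a nondegenerate Gaussian, and
\[
\rho(\gamma_{\beta,\delta},\Sigma)\le C_{d,\beta}\Big((T/H)^{1-\beta}+H^{2\beta-1}\Big).
\]
\end{theorem}

\begin{proof}
Let $\mathcal F$ be the space of functions $\phi(r)=B^\top e^{A^\top r}p$ with $p\in\R^n$. By controllability, $\phi=0$ only if $p=0$. The linear functionals of $X_t$ are the variables
\[
\langle p,e^{At}X_t\rangle=\int_0^t\langle\phi,U_r\rangle\,dr=:\zeta_t(\phi).
\]

\emph{Step 1: choice of $\delta$.} Let $t\ge1$ and $\psi=\sqrt w\,\phi$. Divide $[0,t]$ into intervals with lengths in $[1,2]$. On each of them $w$ varies by a factor of at most $3$, and $|w'|\le w$. Proposition~\ref{prop:expsum}(a) therefore gives
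\[
\sup_{[0,t]}|\psi|^2+\int_0^t|\psi'|^2\le C_d\int_0^t|\psi|^2 .
\]
The variance of $\zeta_t(\phi)$ is the sum of $|\int_{K\cap[0,t]}\psi|^2$ over the cells $K=[k\delta,(k+1)\delta)$. On a complete cell, Poincar\'e's inequality gives
\[
\Big|\int_K\psi\Big|^2\ge\delta\Big(\int_K|\psi|^2-\delta^2\int_K|\psi'|^2\Big).
\]
The incomplete cell contributes at most $\delta\sup|\psi|^2$ to $\int_0^t|\psi|^2$. We can thus fix $\delta=\delta(d)$ so that
\begin{equation}\label{eq:var}
\|\zeta_t(\phi)\|^2\ge\frac\delta2\int_0^tw|\phi|^2\qquad\text{for all }t\in[1,T],\ \phi\in\mathcal F .
\end{equation}
In particular $\mu_T$ is nondegenerate. In the rest of the proof, constants may depend on $d$ and $\beta$.

\emph{Step 2: the minimum energy.} Every control that reaches $X_T$ has inner product $\zeta_T(\phi)$ with $\phi$. By Cauchy--Schwarz and \eqref{eq:var},
\[
J^*\int_0^T|\phi|^2\ge\frac\delta2\int_0^Tw|\phi|^2 .
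\]
Adding real and imaginary parts extends this inequality to complex $p$. If $H=T$, then $w\ge(2H)^{-\beta}$ on all of $I$. If $H<T$, take for $p$ an eigenvector of $A^\top$ whose eigenvalue has real part $1/H$. Then $|\phi|^2$ is a positive multiple of $e^{2r/H}$. More than half of its integral comes from $[T-H,T]$, where $w\ge(2H)^{-\beta}$. In both cases,
\begin{equation}\label{eq:Jstar}
J^*\ge cH^{-\beta}.
\end{equation}

\emph{Step 3: the energy of the feedback.} The pair $(U_t,X_t)$ is centered Gaussian, so conditional expectation is linear projection. Hence
\[
\|u_t\|^2=\sum_j\big|\E[U_t\,\zeta_t(\phi_j)]\big|^2,
\]
where the variables $\zeta_t(\phi_j)$ form an orthonormal basis of $\{\zeta_t(\phi):\phi\in\mathcal F\}$. There are at most $d$ terms. By Bessel's inequality each is at most $w(t)$. The times $t\le2$ therefore contribute at most $CT^{-\beta}$ to $J$.

Now let $t\ge2$ and $\tau=1+T-t$. Different cells are independent and $w$ is increasing, so
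\[
\big|\E[U_t\,\zeta_t(\phi_j)]\big|\le w(t)\sup_{r\in[t-1,t]}|\phi_j(r)| .
\]
For $r\in[t-1,t]$, apply Proposition~\ref{prop:expsum}(b) with $h=\min(H,t/2)$. The interval $[r-h,r]$ lies in $[0,t]$, and $w\ge c(\tau+H)^{-\beta}$ on it. Also, $\int_0^tw|\phi_j|^2\le2/\delta$ by \eqref{eq:var}. We obtain
\[
\|u_t\|^2\le C\,\tau^{-2\beta}(\tau+H)^\beta\Big(\frac1H+\frac1t\Big).
\]
For $t\ge T/2$ we have $1/t\le2/H$. For $2\le t\le T/2$, the term with $1/t$ integrates to at most $CT^{-\beta}\log T$. Since $1/2<\beta<1$,
\[
J\le\frac CH\int_1^T\big(\tau^{-\beta}+H^\beta\tau^{-2\beta}\big)d\tau+CT^{-\beta}\log T
\le C\Big(\frac{T^{1-\beta}}{H}+H^{\beta-1}+T^{-\beta}\log T\Big).
\]
Together with \eqref{eq:Jstar}, this gives $J/J^*\le C\big((T/H)^{1-\beta}+H^{2\beta-1}+\log T\big)$. The last term is absorbed by the first two, because $\log T=\log(T/H)+\log H$.
\end{proof}

The system $\Sigma_+$ has $H=1$ and the oscillators have $H=T$. The law \eqref{eq:law} thus achieves $\rho_1=O(T^{1-\beta})$ and $\rho_0=O(T^{2\beta-1})$. For every $\beta\in(1/2,1)$, it attains the bound of Theorem~\ref{thm:lower} up to a constant depending on $\beta$. Balancing the two ratios answers Problem~\ref{prb} for linear systems.

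\begin{corollary}[Cube-Root Law]\label{cor:cube}
For all $d\ge2$, $m\ge1$ and $T\ge4$,
\[
c\,T^{1/3}\le\rho_T(\mathcal L_{d,m})\le C_d\,T^{1/3}.
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:lower} with $\rho_0=\rho_1$, and Theorem~\ref{thm:upper} with $\beta=2/3$.
\end{proof}

\section{Analysis of Nonlinear Systems}

For nonlinear drifts the price is exponential, even with full actuation in the plane.

\begin{theorem}[Exponential Price]\label{thm:exp}
There are absolute constants $c,T_0>0$ such that, for all $T\ge T_0$,
\[
e^{cT}\le\rho_T(\mathcal N)\le4e^{2T}.
\]
\end{theorem}

The idea is to build a reversed drift with a narrow channel that leads away from the origin. An exponentially small, well-aimed control can follow the channel and leave it at any desired radius. A poorly aimed control falls out early and stops moving outward. The geometry is related to Vinograd's example of an attractive but unstable equilibrium \cite{hahn}. To keep a fixed law from aiming well, we bend the channel by an independent random amount at every spatial scale. This resembles the combination-lock examples used for lower bounds in reinforcement learning.

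\subsection{A Family of Drifts with Random Keys}

For $x\neq0$, write $s=\log|x|$ and $\theta=\arg x\in[-\pi,\pi]$. Let $x^\perp$ be the rotation of $x$ by $\pi/2$. Fix smooth functions $v,\chi$ on the circle, with values in $[0,1]$, such that
\begin{itemize}
\item $v=1$ for $|\theta|\le1/2$, $v=0$ for $|\theta|\ge3$, and $|v'|\le1/2$;
\item $\chi=1$ for $|\theta|\le1/4$, and $\chi=0$ for $|\theta|\ge1/2$.
\end{itemize}
Fix also a nonzero smooth function $b:\R\to[0,1/8]$ supported in $(0,1)$.

For $\lambda\in(0,1]$, let $a$ be a smooth odd function on the circle with $a'\le\lambda$ and $a>0$ on $(0,\pi)$. We require $a=\lambda\theta$ for $|\theta|\le1/2$, and $a=20(\pi-\theta)$ near $\pi$. Such a function is obtained by mollifying the odd periodic extension of $\min\{\lambda\theta,20(\pi-\theta)\}$ from $[0,\pi]$.

Given \emph{keys} $\kappa=(\kappa_j)\in[0,1]^{\mathbb Z}$, define
\[
k_\kappa(s)=\sum_{j\in\mathbb Z}\kappa_j\,b(s-j),\qquad
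h=a(\theta)+\lambda k_\kappa(s)\chi(\theta),\qquad
g_\kappa(x)=v(\theta)\,x+h\,x^\perp,
\]
and $g_\kappa(0)=0$. The flow of $g_\kappa$ is $\dot s=v(\theta)$, $\dot\theta=h$. We call $\{|\theta|\le1/4\}$ the \emph{channel}. In the channel,
\begin{equation}\label{eq:channel}
\dot s=1,\qquad\dot\theta=\lambda\theta+\lambda k_\kappa(s).
\end{equation}
Since $k_\kappa\le1/8$, for each $\theta_1<\pi$ we have, uniformly in $s$ and $\kappa$,
\begin{equation}\label{eq:fall}
\operatorname{sgn}(\theta)\,h\ge c(\lambda,\theta_1)>0\qquad\text{for }1/5\le|\theta|\le\theta_1 .
\end{equation}

In the polar orthonormal frame,
\[
Dg_\kappa=\begin{pmatrix}v&v'-h\\ h+\partial_sh&v+\partial_\theta h\end{pmatrix}.
\]
The largest eigenvalue of its symmetric part is at most
\[
v+\max(\partial_\theta h,0)+\tfrac12\big(|v'|+|\partial_sh|\big)\le\tfrac54+C\lambda,
\]
where $C$ depends only on $b$ and $\chi$. We fix $\lambda$ so that this is at most $4/3$, and then fix $a$. Every $g_\kappa$ is then $L$-Lipschitz for an absolute constant $L\ge1$, and
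\begin{equation}\label{eq:osl}
\langle g_\kappa(x)-g_\kappa(y),x-y\rangle\le\tfrac43|x-y|^2 .
\end{equation}
The drift is smooth away from the origin. We will smooth it at the origin in the last step. Let $V_\kappa$ be the minimum energy for $\dot X=g_\kappa(X)+U$.

\begin{proposition}[Every State is Cheap]\label{prop:cheap}
For all $\kappa$ and $x$, we have $V_\kappa(x)\le CTe^{-19T/10}|x|^2$.
\end{proposition}

\begin{proof}
Let $x\ne0$. Choose $y$ with $|y|=|x|$, $|x-y|\le e^{-T}|x|$ and $|\arg y|\le\pi-e^{-T}$. Follow the flow of $g_\kappa$ backward from $y$. The radius does not increase. The angular distance to $\pi$ grows at exponential rate $20$ until it reaches a fixed positive value. By \eqref{eq:fall}, the orbit enters the channel within time $T/20+C$ and stays there. By \eqref{eq:channel}, the uncontrolled orbit $Z$ with $Z_T=y$ satisfies $|Z_0|\le Ce^{-19T/20}|x|$. Now apply Proposition~\ref{prop:path}.
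\end{proof}

\subsection{A Fixed Control Rarely Follows the Channel}

We measure the size of a control through its primitive:
\[
S_t=\int_0^tU_r\,dr,\qquad R^2=|S_T|^2+\int_0^T|S_t|^2dt .
\]
The path $Z=X-S$ starts at $0$ and satisfies
\begin{equation}\label{eq:pseudo}
\dot Z=g_\kappa(Z)+p,\qquad|p_t|\le L|S_t| .
\end{equation}
Proposition~\ref{prop:path} therefore gives, for all keys,
\begin{equation}\label{eq:trivial}
V_\kappa(X_T)\le CTR^2 .
\end{equation}

One would like to say that the trajectory is independent of a key until it has grown to that key's scale. This is not quite true, because a brief spike of $S$ can carry $X$ to any radius. The bound \eqref{eq:osl} limits the effect of such spikes.

\begin{proposition}[Amplification is Rare]\label{prop:rare}
Let the keys be independent and uniform on $[0,1]$. For $T$ larger than an absolute constant, and every deterministic control $U\ne0$,
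\[
\mathbb P_\kappa\big(|X_T|>e^{0.9T}R\big)\le Ce^{-cT}.
\]
\end{proposition}

\begin{proof}
Put $\ell=\log R$, $j=\lceil\ell+0.7T\rceil$ and $\varepsilon=e^{-T/15}$. Let $\kappa,\tilde\kappa$ agree except at index $j$. Suppose that both corresponding trajectories $X,\tilde X$ end outside the ball of radius $e^{0.9T}R$. We show that $|\kappa_j-\tilde\kappa_j|\le Ce^{-cT}$. The proposition then follows by conditioning on the other keys.

\emph{Step 1: before the key is reached.} Both $|Z_T|$ and $|\tilde Z_T|$ exceed $(e^{0.9T}-1)R$. Hence there is a first time $t_0$ at which $\max(|Z|,|\tilde Z|)=e^{j-1}$. The field $g_\kappa-g_{\tilde\kappa}$ is supported in the annulus $e^j\le|x|\le e^{j+1}$, and its norm is at most $e^j$. If $t\le t_0$ and $X_t$ lies in this annulus, then $|S_t|\ge e^j/2$. Thus
\[
|(g_\kappa-g_{\tilde\kappa})(X_t)|\le4e^{-j}|S_t|^2\qquad\text{for all }t\le t_0 .
\]
Since $Z-\tilde Z=X-\tilde X$, Gronwall's inequality and \eqref{eq:osl} give
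\[
e^{-j}|Z_{t_0}-\tilde Z_{t_0}|\le4e^{4T/3}e^{-2j}R^2\le4\varepsilon .
\]
Let $(s,\theta)$ and $(\tilde s,\tilde\theta)$ now denote the coordinates of $Z$ and $\tilde Z$. At time $t_0$, both $s$ and $\tilde s$ equal $j-1+O(\varepsilon)$, and the angles are at distance $O(\varepsilon)$.

\emph{Step 2: both paths stay in the channel.} We argue for $Z$; the same argument applies to $\tilde Z$. As long as $s\ge j-2$, equation \eqref{eq:pseudo} reads
\[
\dot s=v(\theta)+p_1,\qquad\dot\theta=h+p_2,\qquad\int|p_i|\,dt\le e^{2-j}L\sqrt T\,R\le\varepsilon .
\]
Since $v\ge0$, the condition $s\ge j-2$ persists on $[t_0,T]$. Since $v\le1$,
\[
s(t)\le\ell+0.7T+1+(t-t_0),\qquad\text{whereas}\qquad s(T)\ge\ell+0.9T-1 .
\]
It follows that $t_1=t_0+T/10$ is at most $T$.

Suppose that $|\theta(t')|\ge1/4$ for some $t'\in[t_0,t_1]$. Let $\varphi=\pi-|\theta|$. By \eqref{eq:fall}, $\dot\varphi\le-c+|p_2|$ whenever $1/10\le\varphi\le\pi-1/5$. After $t'$, the function $\varphi$ therefore never exceeds $\pi-1/4+\varepsilon$. It is at most $1/10$ at some time before $t'+C$, unless the horizon ends first. From then on it stays below $1/10+\varepsilon<\pi-3$, where $v=0$. Consequently
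\[
s(T)\le s(t')+C\le\ell+0.8T+C,
\]
which is a contradiction for large $T$.

\emph{Step 3: the key separates the paths.} On $[t_0,t_1]$ both paths obey \eqref{eq:channel}, up to errors of integral at most $\varepsilon$. At time $t_0+\tau$, both $s$ and $\tilde s$ equal $j-1+\tau+O(\varepsilon)$. The functions $k_\kappa$ are uniformly Lipschitz, so
\[
k_\kappa(s)-k_{\tilde\kappa}(\tilde s)=(\kappa_j-\tilde\kappa_j)\,b(\tau-1)+O(\varepsilon).
\]
Variation of constants now gives
\[
e^{-\lambda T/10}\big(\theta(t_1)-\tilde\theta(t_1)\big)=(\kappa_j-\tilde\kappa_j)\,\lambda\int_1^2e^{-\lambda\tau}b(\tau-1)\,d\tau+O(\varepsilon).
\]
The integral is a positive constant, and $|\theta(t_1)-\tilde\theta(t_1)|\le1/2$. Hence $|\kappa_j-\tilde\kappa_j|\le C(e^{-\lambda T/10}+\varepsilon)$.
\end{proof}

\subsection{From Rare Amplification to the Energy Ratio}

The last two propositions make $J^*$ exponentially small compared with the noise. It remains to show that $J$ is not equally small. A law could try to achieve this by being almost silent at early times. A stable linear system penalizes that choice.

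\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $\Lambda=3L$. The time change $t\mapsto\Lambda t$ converts $\Lambda$-Lipschitz drifts on $[0,T]$ into $1$-Lipschitz drifts on $[0,\Lambda T]$. It acts bijectively on admissible laws and divides both $J$ and $J^*$ by $\Lambda$. For the lower bound, we may therefore assume that $\gamma$ is admissible and that $J\le\rho J^*$ for all smooth $\Lambda$-Lipschitz drifts $g$ with $g(0)=0$. Here $1\le\rho<\infty$ and $T$ is large. We write $J(g)$ and $J^*(g)$ to indicate the drift. Note that $0<\E R^2<\infty$.

\emph{Step 1: a drift with small $J^*$.} By Proposition~\ref{prop:cheap} and \eqref{eq:trivial},
\[
V_\kappa(X_T)\le CTR^2\Big(e^{-T/10}+\mathbf 1_{\{|X_T|>e^{0.9T}R\}}\Big).
\]
Average the right side over $U\sim\gamma$ and independent keys. By Proposition~\ref{prop:rare} and Fubini's theorem, there is a choice of $\kappa$ with
\begin{equation}\label{eq:small}
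J^*(g_\kappa)\le Ce^{-4\alpha T}\,\E R^2,
\end{equation}
where $\alpha\in(0,1]$ is an absolute constant.

\emph{Step 2: the noise must start early.} Apply the hypothesis to $g(x)=\alpha x$. For this drift put
\[
\zeta_t=e^{-\alpha t}X_t=\int_0^te^{-\alpha r}U_r\,dr,\qquad\sigma(t)=\|\zeta_t\| .
\]
Then $J^*=\sigma(T)^2/\int_0^Te^{-2\alpha r}dr\le4\alpha\sigma(T)^2$. By \eqref{eq:moment} and Cauchy--Schwarz,
\[
|\sigma(T)-\sigma(t)|\le\int_t^Te^{-\alpha r}\|u_r\|\,dr\le\sqrt{2\rho}\,e^{-\alpha t}\sigma(T).
\]
Let $t_*=\log(8\rho)/(2\alpha)$. If $t_*>T$, then $\rho>e^{2\alpha T}/8$ and we are done. Otherwise $\sigma(T)\le2\sigma(t_*)$, and so $\sup_I\sigma\le5\sqrt\rho\,\sigma(t_*)$. Integration by parts gives
\[
S_t=e^{\alpha t}\zeta_t-\alpha\int_0^te^{\alpha r}\zeta_r\,dr,\qquad
\zeta_t=e^{-\alpha t}S_t+\alpha\int_0^te^{-\alpha r}S_r\,dr .
\]
The first identity shows that $\|S_t\|\le2e^{\alpha T}\sup_I\sigma$. The second shows that $\sigma(t_*)\le\sup_{t\le t_*}\|S_t\|$. Therefore
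\begin{equation}\label{eq:early}
\E R^2\le CTe^{2\alpha T}\rho\,\sup_{t\le t_*}\|S_t\|^2 .
\end{equation}

\emph{Step 3: the feedback pays for early noise.} Let $g$ be any $\Lambda$-Lipschitz drift with $g(0)=0$. By \eqref{eq:moment}, $\frac d{dt}\|X_t\|^2\le3\Lambda\|X_t\|^2+\|u_t\|^2$. Hence $\|X_t\|^2\le e^{3\Lambda t}J(g)$. Since $S_t=X_t-\int_0^tg(X_r)\,dr$, we get $\|S_t\|^2\le4e^{3\Lambda t}J(g)$. With $K=1+3\Lambda/(2\alpha)$, inequality \eqref{eq:early} becomes
\begin{equation}\label{eq:pay}
\E R^2\le CTe^{2\alpha T}\rho^KJ(g).
\end{equation}

\emph{Step 4: smoothing.} Let $\psi:[0,\infty)\to[0,1]$ be smooth, with $\psi=0$ near $0$, $\psi=1$ on $[1,\infty)$ and $|\psi'|\le2$. For $\eta>0$, the drift $g^\eta(x)=\psi(|x|/\eta)g_\kappa(x)$ is smooth and $\Lambda$-Lipschitz. It differs from $g_\kappa$ by at most $L\eta$. By Gronwall's inequality, the endpoint $X_T$ changes by at most $C_T\eta$, uniformly in $U$. Apply Proposition~\ref{prop:path} for $g^\eta$ to nearly optimal paths for $g_\kappa$. This gives
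\[
J^*(g^\eta)^{1/2}\le J^*(g_\kappa)^{1/2}+C_T\eta .
\]
Insert $J(g^\eta)\le\rho J^*(g^\eta)$ into \eqref{eq:pay}, let $\eta\to0$, and use \eqref{eq:small}. The result is
\[
1\le CTe^{-2\alpha T}\rho^{K+1}.
\]
This proves the lower bound.

\emph{Step 5: the upper bound.} Let $U_t=\xi\,\mathbf 1_{[T-1/2,\,T]}(t)$, where $\xi$ is a standard Gaussian vector in $\R^2$. By Jensen's inequality, $J\le1$. For a system in $\mathcal N$ we have $|X_{T-1/2+\tau}|\le(e^\tau-1)|\xi|$. Therefore
\[
|X_T-\xi/2|\le|\xi|\int_0^{1/2}(e^\tau-1)\,d\tau\le|\xi|/4,
\]
and $|X_T|\ge|\xi|/4$. Any control $u$ that reaches $x$ satisfies $|x|\le\int_0^Te^{T-t}|u|\,dt$, so $V(x)\ge2e^{-2T}|x|^2$. Hence $J^*\ge e^{-2T}/4$.
\end{proof}

\section{An Example: Brownian Controls}

The default law in \cite{source,notes} is Wiener measure. Let $U=W$ be a standard scalar Brownian motion, and consider the oscillator $\Sigma_\omega$ with $\omega=1$. Its noising process is
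\[
X_t=\int_0^t\big(\sin(t-r)+\ii(1-\cos(t-r))\big)\,dW_r .
\]
By the It\^o isometry, $\|X_t\|^2=2(t-\sin t)$ and $\operatorname{Im}\E[W_tX_t]=t-\sin t$. Inequality \eqref{eq:cs} gives $\|u_t\|^2\ge(t-\sin t)/2$, so $J\ge T^2/4-1$. By \eqref{eq:oscV}, $J^*\le8(T+1)/T\le10$. Thus
\[
\frac{J}{J^*}\ge\frac{T^2-4}{40}.
\]
Replacing Wiener measure by the law \eqref{eq:law} with $\beta=2/3$ lowers the worst-case ratio on $\mathcal L_{d,m}$, for $d\ge2$, from order at least $T^2$ to order $T^{1/3}$. Nothing else in Algorithm~\ref{alg} changes.

\section{Conclusion and Future Outlook}

We have determined how closely flow matching with a fixed law of random controls can approach the minimum energy. On $\mathcal L_{d,m}$ with $d\ge2$, the unavoidable factor has order $T^{1/3}$, and a power-law schedule attains it. On the planar nonlinear class $\mathcal N$ it is exponential in $T$. The optimality of PMP-based noising for linear systems therefore depends on adapting the noise to the system.

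Several \textbf{open questions} remain. Our energies are averaged over $\mu_T$. The lower bounds thus also hold for the worst initial state, but the upper bounds are proved only on average, and we do not know the best worst-state ratio. We have not optimized the dependence of $C_d$ on the dimension, or the exponential rate in Theorem~\ref{thm:exp}. Finally, we have treated laws that are chosen once. It would be interesting to know how quickly the price falls if the law may be revised after each round of simulations.

\appendix
\section{Appendix}

We prove the two auxiliary estimates used above. Part (b) of the first is a crude form of known endpoint inequalities for exponential sums. Its proof, by averaging a linear recurrence, follows the method of Tur\'an and K\'os. See \cite{erdelyi} for the history and for much better constants.

\begin{proposition}[Estimates for Exponential Sums]\label{prop:expsum}
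Let $A\in\R^{n\times n}$ with $n\le d$ and $\|A\|\le1$, and let $\phi(r)=B^\top e^{A^\top r}p$. Suppose all eigenvalues of $A$ have real part at most $1/H$. Then, for every $r\in\R$,
\begin{enumerate}
\item[(a)] $\displaystyle\sup_{[r,r+2]}\big(|\phi|^2+|\phi'|^2\big)\le C_d\int_r^{r+1}|\phi|^2$;
\item[(b)] $\displaystyle|\phi(r)|^2\le\frac{C_d}{h}\int_{r-h}^r|\phi|^2$ whenever $0<h\le H$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By the Cayley--Hamilton theorem, each component of $\phi$ solves a monic linear differential equation of order $n$, with constant coefficients bounded by $2^n$. By translation we may take $r=0$. The set of such equations, together with initial data of unit norm, is compact. On this set, both sides of (a) for the scalar solution are continuous, and the right side is positive. This proves (a) for each component. Summing over the components gives the claim.

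(b) For $0<\tau\le h/n$, the eigenvalues of $e^{A^\top\tau}$ have modulus at most $e$. Applying the Cayley--Hamilton theorem to this matrix gives
\[
\phi(r)=\sum_{k=1}^nc_k\,\phi(r-k\tau),\qquad\sum_{k=1}^n|c_k|\le(1+e)^n .
\]
Hence $|\phi(r)|^2\le(1+e)^{2n}\sum_k|\phi(r-k\tau)|^2$. Averaging over $\tau\in(0,h/n)$ proves (b) with constant $n^2(1+e)^{2n}$.
\end{proof}

\begin{proposition}[Correcting the Endpoints of a Path]\label{prop:path}
Let $g$ be $L$-Lipschitz, and let $V(x)$ be the minimum energy needed to steer $\dot X=g(X)+U$ from $0$ to $x$ in time $T\ge1$. For every $x$ and every absolutely continuous path $Z$,
\[
V(x)^{1/2}\le\Big(\int_0^T|\dot Z-g(Z)|^2dt\Big)^{1/2}+(L+1)\sqrt T\,\big(|Z_0|+|x-Z_T|\big).
\]
\end{proposition}

\begin{proof}
Put $y_t=-(1-t/T)Z_0+(t/T)(x-Z_T)$. The path $Z+y$ joins $0$ to $x$. Its control differs from $\dot Z-g(Z)$ by $\dot y+g(Z)-g(Z+y)$. This has norm at most $(1/T+L)(|Z_0|+|x-Z_T|)$ at every time.
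\end{proof}

\begin{thebibliography}{99}

\bibitem{chen} X.~Chen and E.~Hazan. Black-box control for linear dynamical systems. \emph{COLT}, 2021. arXiv:2007.06650.

\bibitem{source} K.~Elamvazhuthi. Flow matching for measure transport and feedback control of control-affine systems. arXiv:2510.02706, 2025.

\bibitem{notes} K.~Elamvazhuthi. Notes on generative modeling for feedback control and planning. arXiv:2609.33164, 2026.

\bibitem{egp} K.~Elamvazhuthi, D.~Gadginmath and F.~Pasqualetti. Score matching diffusion based feedback control and planning of nonlinear systems. Preprint, 2025.

\bibitem{erdelyi} T.~Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.

\bibitem{farokhi} F.~Farokhi, C.~Langbort and K.~H.~Johansson. Optimal structured static state-feedback control design with limited model information for fully-actuated systems. \emph{Automatica}, 49, 2013. arXiv:1112.3839.

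\bibitem{hahn} W.~Hahn. \emph{Stability of Motion}. Springer, 1967.

\bibitem{kong} S.~T.~Kong, W.~Wang and R.~Srikant. Noise schedule design for diffusion models: an optimal control perspective. arXiv:2605.21911, 2026.

\bibitem{ld} C.~Langbort and J.-C.~Delvenne. Distributed design methods for linear quadratic control and their limitations. \emph{IEEE Transactions on Automatic Control}, 55, 2010.

\bibitem{ls} H.~Lavenant and F.~Santambrogio. The flow map of the Fokker--Planck equation does not provide optimal transport. \emph{Applied Mathematics Letters}, 133, 2022.

\bibitem{lipman} Y.~Lipman, R.~T.~Q.~Chen, H.~Ben-Hamu, M.~Nickel and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.

\bibitem{liu} X.~Liu, C.~Gong and Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.

\bibitem{mei-fm} Y.~Mei, M.~Al-Jarrah, A.~Taghvaei and Y.~Chen. Flow matching for stochastic linear control systems. \emph{L4DC}, 2025.

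\bibitem{mei-tr} Y.~Mei, A.~Taghvaei and A.~Pakniyat. A time-reversal control synthesis for steering the state of stochastic systems. Preprint, 2025.

\bibitem{ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P.~Kingma, A.~Kumar, S.~Ermon and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\bibitem{tu} S.~Tu and B.~Recht. The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. \emph{COLT}, 2019. arXiv:1812.03565.

\end{thebibliography}

\end{document}
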